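\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Oo}{\Omega^{\circ}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Sharp Palais-Smale Thresholds for Variational Collision Avoidance on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns agents on a complete Riemannian manifold whose cost is the squared covariant acceleration plus pairwise artificial potentials. Goodman and Colombo proved the Palais-Smale condition for this cost when the potentials are finite and $C^1$. We allow potentials which blow up at collisions with order at least $\alpha$, such as $d^{-\alpha}$. We show that the Palais-Smale condition holds on the space of collision-free trajectories, for all such potentials and all boundary conditions, if and only if $\alpha\ge1$, or $\alpha\ge 2/3$ and the interaction graph is outerplanar. For $\alpha<1$ this is so although collisions can have finite cost. As consequences, we obtain a uniform safety distance for all critical points of bounded cost and a minimizer in every homotopy class of collision-free trajectories.
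\end{abstract}

\section{Introduction}
Riemannian cubics, the critical points of the total squared covariant acceleration, are a standard tool for planning trajectories on nonlinear configuration spaces \cite{NHP}. Their existence theory was built on the Palais-Smale condition by Giamb\`o, Giannoni and Piccione \cite{GGP}, and was extended to other higher-order problems by Schrader \cite{Sch}.

Obstacles and other agents can be taken into account by adding a repulsive artificial potential to the cost \cite{Kha,BCC}. For multi-agent systems on a complete manifold, Goodman and Colombo \cite[Theorem 4.3]{GC} proved that the resulting functional satisfies the Palais-Smale condition whenever the potentials are non-negative and $C^1$. They deduced the existence of global minimizers, and showed that these are safe if the potential exceeds a height computed from a reference trajectory. Later work treats static obstacles \cite{GC2}, local optimality \cite{Go1}, and penalty metrics for geodesics \cite{Go2}, again with finite penalties. For two Euclidean agents which start and end at rest, the problem with a hard separation constraint was solved in \cite{KTD}.

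With a finite potential, nothing in the Palais-Smale theorem prevents the limit trajectory from having collisions. It is therefore natural to use potentials which are infinite at collisions, such as an inverse power $d^{-\alpha}$ of the distance, and to ask for compactness \emph{within the collision-free trajectories}. The classical approach is the strong force condition of Gordon \cite{Gor}, under which every collision has infinite cost. For the acceleration functional this means $\alpha\ge1$. When $\alpha<1$, two agents can pass through each other at finite cost, and we know of no earlier compactness result in this range.

Our aim is to determine exactly when compactness holds. The contributions are the following. (i) We prove the Palais-Smale condition on the collision-free trajectories for singularities of order $\alpha\ge2/3$, provided that the edges carrying a singular potential form an outerplanar graph. This covers trees, rings, and every system of at most three agents. The theorem of \cite{GC} is the case with no singular edge. (ii) We show that, on every manifold of dimension at least two, the condition can fail for any $\alpha<2/3$ if the graph has an edge, and for any $\alpha<1$ if the graph is not outerplanar. Thus the threshold is $2/3$ for outerplanar graphs and $1$ for all others, with the endpoint included in both cases. (iii) We derive safety guarantees for all critical points of bounded cost, and minimizers in all homotopy classes. For inverse powers we also show that minimizers are collision-free for every $\alpha>0$ and every graph.

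Several ideas come from elsewhere. The case $\alpha\ge1$ is Gordon's argument. The examples for non-outerplanar graphs are inspired by weaving patterns that straight lines cannot realize \cite{PPW}, and by their relation to self-stresses of frameworks \cite{Whi}. The last statement in (iii) adapts the averaging method of Marchal \cite{Mar,FT}.

The paper is organized as follows. Section \ref{S2} collects local estimates for Sobolev curves, and Section \ref{S3} sets up the problem. In Section \ref{S4} we prove compactness (Theorem \ref{PS}), construct the counterexamples (Proposition \ref{fail}), and combine them into the main result, Theorem \ref{main}. Section \ref{S5} contains the applications to collision avoidance.

\section{Sobolev Spaces of Curves and Local Estimates}\label{S2}
Let $(Q,g)$ be a smooth, complete and connected Riemannian manifold of dimension $m\ge2$, with distance $d$. Fix $T>0$ and $s\ge2$. We denote by $\Omega$ the Hilbert manifold of $s$-tuples $q=(q_1,\dots,q_s)$ of $H^2$ curves $[0,T]\to Q$ with prescribed positions and velocities at $0$ and $T$. Convergence in $\Omega$ is $H^2$ convergence in charts. As in \cite{GC}, the norm of $X\in T_q\Omega$ and the acceleration energy are given by
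$$\|X\|^2=\sum_i\int_0^T\Big\|\frac{D^2X_i}{dt^2}\Big\|^2dt,\qquad \A(q)=\frac12\sum_i\int_0^T\Big\|\frac{D\dot q_i}{dt}\Big\|^2dt.$$
Euclidean norms and products in charts are written $|\cdot|$ and $\cdot$. The letters $c,C$ denote positive constants, and $a\approx b$ means $cb\le a\le Cb$.

For a compact interval $I$, let $H^{-2}(I)$ be the dual of $H^2_0(I;\R^m)$. We also use the stronger norm
$$\|\mu\|_*=\sup\{\mu(\xi):\ \xi\in H^2_0(I;\R^m),\ \|\xi\|_{C^1}\le1\}.$$
If $f\in L^1$, then $\|f\|_*$ and $\|\dot f\|_*$ are at most $\|f\|_{L^1}$. Moreover, with $\delta_\tau$ the Dirac mass at $\tau$,
\begin{equation}\label{star}
\Big\|f-\Big(\int_If\Big)\delta_\tau\Big\|_*\le\int_I|f(t)||t-\tau|\,dt,\qquad \|P\delta_\tau-P\delta_\sigma\|_*\le|P||\tau-\sigma|.
\end{equation}

Suppose that an agent is represented on $I$ by a curve $x$ in a chart, with covariant acceleration $a=\ddot x+\Gamma_x(\dot x,\dot x)$. The derivative of $\A$ in a direction $\xi\in H_0^2(I;\R^m)$ is
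\begin{equation}\label{dA}
\dd\A(x)\xi=\int_Ig_x(a,\ddot\xi)\,dt+\int_I\Big[g_x\big(a,2\Gamma_x(\dot x,\dot\xi)+(\partial_\xi\Gamma)_x(\dot x,\dot x)\big)+\tfrac12(\partial_\xi g)_x(a,a)\Big]dt.
\end{equation}
The map $x\mapsto\dd\A(x)$ is continuous from $H^2$ to $H^{-2}$. If $x$ is bounded in $H^2$ and stays in a compact part of the chart, then $\dd\A(x)$ is bounded in $H^{-2}$, the second integral is $O(\|\xi\|_{C^1})$, and $\|D^2\xi/dt^2\|_{L^2}\le C\|\xi\|_{H^2}$.

The first part of the next lemma is known, see \cite[Lemma 4.2]{GC} and \cite{GC2}.

\begin{lemma}\label{conv}
Let $\{q^n\}\subset\Omega$ with $\sup_n\A(q^n)<\infty$.
\begin{enumerate}
\item[(i)] A subsequence converges in $C^1$, and weakly in $H^2$ in charts, to some $q\in\Omega$ with $\A(q)\le\liminf\A(q^n)$.
\item[(ii)] Along such a subsequence, let $x^n,x$ represent $q_i^n,q_i$ on $I$. Suppose that $\dd\A(x^n)$ is the sum of a sequence tending to $0$ in $H^{-2}(I)$ and a sequence bounded in $\|\cdot\|_*$. Then $x^n\to x$ in $H^2(I')$ for every compact interval $I'$ in the interior of $I$ relative to $[0,T]$.
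\end{enumerate}
\end{lemma}
\textit{Proof:} We have $\|\dot q^n_i(t)\|\le\|\dot q^n_i(0)\|+(2T\A(q^n))^{1/2}$. By completeness and the Arzel\`a-Ascoli theorem, a subsequence converges uniformly. In finitely many charts covering the limit, $\ddot x^n$ is bounded in $L^2$, which gives weak $H^2$ and strong $C^1$ convergence of a further subsequence. The terms $g_{x^n}$ and $\Gamma_{x^n}(\dot x^n,\dot x^n)$ converge uniformly, so the inequality in (i) follows from weak lower semicontinuity of the $L^2$ norm.

For (ii), put $w^n=x^n-x$. Let $\chi\ge0$ be a smooth function equal to $1$ on $I'$ and vanishing near the endpoints of $I$ other than $0,T$. Then $\chi w^n$ is bounded in $H_0^2$ and tends to $0$ in $C^1$, so $\dd\A(x^n)(\chi w^n)\to0$. By \eqref{dA},
$$\int_I\chi\, g_{x^n}(\ddot w^n,\ddot w^n)\,dt+\int_I\chi\, g_{x^n}\big(\ddot x+\Gamma_{x^n}(\dot x^n,\dot x^n),\ddot w^n\big)dt\to0.$$
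The second integral tends to $0$ because $\ddot w^n\rightharpoonup0$. Hence so does the first.\hfill$\square$

\medskip
We also need an expansion of the distance. In normal coordinates at $p\in Q$, regard $d(x,x')^2-|x-x'|^2$ as a smooth function of $x'$ and $y=x-x'$. It vanishes with its first derivatives on $\{y=0\}$. It also does so on $\{x'=0\}$, since $d(x,0)=|x|$ and $\partial_2d^2(x,0)=-2x$. Applying Taylor's formula in each variable gives, near the origin,
\begin{equation}\label{dist}
d(x,x')^2=|y|^2+\sum_{a,b,k,l}M_{abkl}(x',y)\,x'_ax'_by_ky_l .
\end{equation}
The coefficients are smooth, and depend smoothly on $p$ and on the frame at $p$.

\section{Variational Collision Avoidance with Singular Potentials}\label{S3}
The agents are the vertices of a simple undirected graph $\G=(\mathcal V,\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of $i$. Each edge $ij$ carries a symmetric potential $V_{ij}=V_{ji}:Q\times Q\to[0,+\infty]$. The cost is
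$$J(q)=\A(q)+\sum_{ij\in\mathcal E}\int_0^TV_{ij}(q_i(t),q_j(t))\,dt,$$
which is the functional of \cite{GC} up to a constant factor in the potentials.

\begin{definition}\label{pot}
Let $\alpha>0$. A \emph{profile of order at least $\alpha$} is a positive $C^2$ function $\varphi$ on $(0,\infty)$ such that $\varphi'<0$ and $1+\alpha\le-r\varphi''(r)/\varphi'(r)\le C$. A potential is \emph{regular} if it is finite and $C^1$. It is \emph{singular of order at least $\alpha$} if it is $C^1$ off the diagonal, infinite on it, and of the form $\varphi(d)+W$ in a neighborhood of the diagonal, with $\varphi$ such a profile and $W$ of class $C^1$ in that neighborhood. The family $(V_{ij})$ is \emph{$\alpha$-admissible} if each $V_{ij}$ is regular or singular of order at least $\alpha$.
\end{definition}

For example, any positive combination of powers $r^{-\gamma}$ with $\gamma\ge\alpha$ is a profile of order at least $\alpha$. For a general profile put $\psi(r)=-r\varphi'(r)$. Then $-C\le r\psi'/\psi\le-\alpha$ and $\varphi(r)\ge\int_r^{2r}\psi(u)\,du/u$. Therefore
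\begin{equation}\label{psi}
|r\psi'|\le C\psi,\qquad r^\alpha\psi(r)\text{ is non-increasing},\qquad cr^{-\alpha}\le\psi(r)\le C\varphi(r)\ \text{ for }r\le1 .
\end{equation}

Let $\G_{\rm sing}$ be the graph on $\mathcal V$ formed by the edges with a singular potential. We always assume that agents adjacent in $\G_{\rm sing}$ have distinct initial positions and distinct final positions. The space of \emph{collision-free} trajectories is
$$\Oo=\{q\in\Omega:\ q_i(t)\ne q_j(t)\text{ for all }t\text{ and all edges }ij\text{ of }\G_{\rm sing}\}.$$
It is open in $\Omega$, and it is non-empty by general position, since $m\ge2$. The functional $J$ is $C^1$ on $\Oo$, and its critical points are the weak solutions of
\begin{equation}\label{EL}
\frac{D^4q_i}{dt^4}+R\Big(\frac{D^2q_i}{dt^2},\dot q_i\Big)\dot q_i=-\sum_{j\in\mathcal N_i}\operatorname{grad}_1V_{ij}(q_i,q_j),
\end{equation}
where $R$ is the curvature endomorphism (see \cite[Proposition 1]{GC}). The next lemma shows where the exponents $1$ and $2/3$ come from.

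\begin{lemma}\label{trans}
Let $(V_{ij})$ be $\alpha$-admissible and let $q\in\Omega$ with $J(q)<\infty$. If $q_i(t_0)=q_j(t_0)$ for a singular edge $ij$, then $\alpha<1$. If in addition $\alpha\ge2/3$, then $\dot q_i(t_0)\ne\dot q_j(t_0)$.
\end{lemma}
\textit{Proof:} Let $y=x_i-x_j$ in a chart. By \eqref{psi}, $|y|^{-\alpha}$ is integrable near $t_0$. Since $|y(t)|\le C|t-t_0|$, we get $\alpha<1$. If $\dot y(t_0)=0$, then $|y(t)|\le\|\ddot y\|_{L^2}|t-t_0|^{3/2}$, which forces $\alpha<2/3$.\hfill$\square$

\medskip
A graph is \emph{outerplanar} if it has a planar drawing with all vertices on the outer face. We use two standard facts \cite{CH}. A graph is outerplanar if and only if it contains no subdivision of $K_4$ or $K_{2,3}$. Every block of an outerplanar graph which has an edge is either a single edge or a polygon with non-crossing chords.

\section{The Palais-Smale Condition}\label{S4}
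\begin{definition}
We say that $J$ satisfies the \emph{Palais-Smale condition on $\Oo$} if every sequence $\{q^n\}\subset\Oo$ with $J(q^n)$ bounded and $\|\dd J(q^n)\|\to0$ has a subsequence converging to a point of $\Oo$.
\end{definition}

For use in Section \ref{S5}, we work with a slightly larger class of sequences. Let $\zeta:Q\times Q\to[0,1]$ be smooth, symmetric, equal to $1$ near the diagonal, and supported where $d^2$ is smooth. Let $J_\epsilon$ be the cost obtained by adding $\epsilon\zeta/d$ to each singular potential, so that $J_0=J$. We consider sequences with
\begin{equation}\label{seq}
q^n\in\Oo,\qquad \epsilon_n\in[0,1],\qquad \sup_nJ_{\epsilon_n}(q^n)<\infty,\qquad\|\dd J_{\epsilon_n}(q^n)\|\to0 .
\end{equation}

\subsection{Compactness}
The strategy is to replace each close encounter by a large instantaneous impulse, and to show that on an outerplanar graph these impulses cannot cancel.

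Until the end of the proof of Lemma \ref{graph}, we make the following assumptions. The potentials are $2/3$-admissible, $q^n$ satisfies \eqref{seq} and converges to $q$ as in Lemma \ref{conv}(i), and $q$ has a collision along a singular edge at a time $t_0\in(0,T)$ and a point $p$. We include the term $\epsilon_n\zeta/d$ in the singular potentials. The profiles $\varphi(r)+\epsilon_n/r$ satisfy \eqref{psi} with $\alpha=2/3$, uniformly in $n$. We drop the index $n$, and all limits and $O(\cdot)$ symbols refer to $n\to\infty$.

Let $H$ be the subgraph of $\G_{\rm sing}$ induced by the agents whose limit curves are at $p$ at time $t_0$. On $I=[t_0-\delta,t_0+\delta]$, let $x_i$ represent $q_i^n$, for $i\in H$, in a small convex chart around $p$. Put $y_{ij}=x_i-x_j$. By Fatou's lemma the limit has finite cost, so Lemma \ref{trans} applies to it. Hence, for small $\delta$ and large $n$, each edge $ij$ of $H$ satisfies
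\begin{equation}\label{tr}
|\dot y_{ij}(t)|\ge c,\qquad|y_{ij}(t)-y_{ij}(t')|\ge c|t-t'|\qquad(t,t'\in I).
\end{equation}
We also take $\delta$ so small that the singular edges leaving $H$ have no collision of the limit during $I$. Finally, $f_{ij}=-\partial_1V_{ij}(q^n_i,q^n_j)$ denotes the force exerted by $j$ on $i$, in coordinates.

\begin{definition}
Let $i\ne j$ be vertices of $H$, not necessarily adjacent. An \emph{impulse} on $(i,j)$ is a sequence $(P,\tau)\in\R^m\times I$ with $\tau\to t_0$ and $|P||y_{ij}(\tau)|=O(1)$. We identify it with the impulse $(-P,\tau)$ on $(j,i)$. Its \emph{window} is the set of sequences $t\in I$ with $|P||t-\tau|=O(1)$. It is \emph{repulsive} if $|P|\to\infty$ and
$$\liminf\ |P|^{1/2}\,P\cdot y_{ij}(t)>0\quad\text{for every $t$ in its window.}$$
\end{definition}
Since velocities are bounded, $|P||y_{ij}(t)|=O(1)$ for every $t$ in the window. All these properties pass to subsequences.

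\begin{lemma}\label{imp}
If $\delta$ is small enough, each edge $ij$ of $H$ has an impulse $(P,\tau)=(P_{ij},\tau_{ij})$ such that
\begin{equation}\label{impulse}
\|f_{ij}-P\delta_\tau\|_*+\|f_{ji}+P\delta_\tau\|_*=O(1),\qquad P\cdot y_{ij}(\tau)\ge c|P||y_{ij}(\tau)|>0 .
\end{equation}
If $x_i$ and $x_j$ converge strongly in $H^2$ near $t_0$, this impulse is repulsive.
\end{lemma}
\textit{Proof:} Write $y=y_{ij}$ and $d(x_i,x_j)^2=y\cdot G(x_i,x_j)y$, where $G$ is a smooth field of positive definite symmetric matrices. Let $\sigma$ minimize $|y|$ on $I$, and let $G_0$ be the value of $G$ at time $\sigma$. Put
$$|z|_0=(z\cdot G_0z)^{1/2},\qquad F_0(z)=\psi(|z|_0)\,|z|_0^{-2}\,G_0z .$$
By \eqref{tr}, $|t-\sigma|\le C|y(t)|$, so $G=G_0+O(|y|)$ on $I$. Differentiating $\varphi(d)+W$ and using \eqref{psi} and the bound on the cost, we find
\begin{equation}\label{force}
f_{ij}=F_0(y)+O(\psi(|y|)),\qquad f_{ji}=-F_0(y)+O(\psi(|y|)),\qquad\int_I\psi(|y|)\,dt=O(1).
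\end{equation}

Let $\tau$ minimize $|y|_0$ on $I$, and set
$$b=|y(\tau)|_0>0,\qquad v=\dot y(\tau),\qquad P=\int_IF_0(y)\,dt .$$
Since $y(t_0)\to0$, we have $b\to0$, and $\tau\to t_0$ by \eqref{tr}. In particular $v\cdot G_0y(\tau)=0$. Again by \eqref{tr}, $|y(t)|\approx\rho(t):=b+|t-\tau|$. Thus $|F_0(y)||t-\tau|\le C\psi(|y|)$, and the first part of \eqref{impulse} follows from \eqref{star} and \eqref{force}.

To estimate $P$, we compare $y$ with the line $\ell(t)=y(\tau)+(t-\tau)v$. We have $|\ell|_0^2=b^2+|v|_0^2(t-\tau)^2\approx\rho^2$ and $|y-\ell|\le C|t-\tau|^{3/2}$, with constants that do not deteriorate as $\delta$ decreases. For small $\delta$, every point between $y(t)$ and $\ell(t)$ therefore has norm comparable to $\rho(t)$. Since $|DF_0(z)|\le C\psi(|z|)|z|^{-2}$,
$$\int_I|F_0(y)-F_0(\ell)|\,dt\le C\int_I\psi(\rho)\rho^{-1/2}dt\le C\psi(b)b^{2/3}\int_b^\infty r^{-7/6}dr\le C\psi(b)b^{1/2}.$$
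The part of $F_0(\ell)$ along $G_0v$ is odd about $\tau$, so its integral over $I$ is $O(1)$. As $\psi(b)b^{1/2}\to\infty$, we obtain
$$P=\lambda\, G_0y(\tau)+O(\psi(b)b^{1/2}),\qquad\lambda=\int_I\psi(|\ell|_0)|\ell|_0^{-2}dt\approx\psi(b)/b .$$
It follows that
\begin{equation}\label{Pest}
|P|\approx\psi(b)\ge cb^{-2/3},\qquad P\cdot y(\tau)\approx|P|b,\qquad|P\cdot v|\le C|P|b^{1/2}.
\end{equation}
This proves the second part of \eqref{impulse}. Also $|P|b\le C\int_I\psi(|y|)\,dt=O(1)$, so $(P,\tau)$ is an impulse.

Finally, assume strong convergence and let $t$ be in the window. Then $|t-\tau|\to0$, so the $L^2$ norm of $\ddot y$ between $\tau$ and $t$ tends to $0$. Hence $|y(t)-\ell(t)|=o(|P|^{-3/2})$, and \eqref{Pest} gives
$$P\cdot y(t)\ge c|P|b-O(b^{1/2})-o(|P|^{-1/2}).$$
The bound $|P|\ge cb^{-2/3}$ implies $b^{1/2}=o(|P|b)$ and $|P|b\ge c|P|^{-1/2}$. So the impulse is repulsive.\hfill$\square$

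\medskip
Given a finite family of impulses, the \emph{load} $\mu_i$ on agent $i$ is the sum of $P\delta_\tau$ over all impulses $(P,\tau)$ on pairs $(i,j)$. We call the family \emph{balanced} if $\int d\mu_i$ and $\int t\,d\mu_i$ are $O(1)$ for every $i$.

\begin{lemma}\label{graph}
Suppose that $H$ is outerplanar and that the family $(P_{ij},\tau_{ij})$ of Lemma \ref{imp} is balanced. Then:
\begin{enumerate}
\item[(i)] along a subsequence, $\|\mu_i\|_*=O(1)$ for all $i\in H$;
\item[(ii)] the impulses $(P_{ij},\tau_{ij})$ are not all repulsive.
\end{enumerate}
\end{lemma}
\textit{Proof:} We describe two moves which replace two impulses by one, possibly after passing to a subsequence. Each move changes the loads by $O(1)$ in $\|\cdot\|_*$. Since the loads concentrate at the interior point $t_0$, the family stays balanced. Moreover, each move turns two repulsive impulses into a repulsive one.

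\emph{Series move.} Suppose that the only impulses involving $k$ are $(P_1,\tau_1)$ on $(i,k)$ and $(P_2,\tau_2)$ on $(k,j)$, with $i\neq j$. Then $\mu_k=P_2\delta_{\tau_2}-P_1\delta_{\tau_1}$, and balance at $k$ gives
$$P_1-P_2=O(1),\qquad(|P_1|+|P_2|)\,|\tau_1-\tau_2|=O(1).$$
Replace the two by $(P_1,\tau_1)$ on $(i,j)$. This is an impulse because $y_{ij}=y_{ik}+y_{kj}$ and $\tau_1$ lies in both windows. The loads change by $O(1)$ by \eqref{star}. If both impulses are repulsive, then $|P_1|/|P_2|\to1$ and their windows coincide. For $t$ in this window,
$$P_1\cdot y_{ij}(t)=P_1\cdot y_{ik}(t)+P_2\cdot y_{kj}(t)+O(|P_2|^{-1}),$$
so the new impulse is repulsive.

\emph{Parallel move.} Suppose that an edge $ij$ of $H$ carries its original impulse $(P_1,\tau_1)=(P_{ij},\tau_{ij})$ and another impulse $(P_2,\tau_2)$. Along a subsequence, the same one of the two always has the larger norm $\Lambda$. Let $\tau$ be its time, and let $\lambda$ be the smaller norm. By \eqref{tr},
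$$\lambda|\tau_1-\tau_2|\le C\lambda\big(|y_{ij}(\tau_1)|+|y_{ij}(\tau_2)|\big)=O(1).$$
Replace the two by $(P,\tau)$, where $P=P_1+P_2$. This is an impulse since $|P|\le2\Lambda$, and the loads change by $O(1)$.

Assume that both impulses are repulsive. We claim that $|P|\approx\Lambda$ along a subsequence. This is clear if $\liminf\lambda/\Lambda=0$. Otherwise $\tau_1$ is in the window of $(P_2,\tau_2)$, so $P_2\cdot y_{ij}(\tau_1)>0$ for large $n$. Then \eqref{impulse} gives
$$|P||y_{ij}(\tau_1)|\ge P\cdot y_{ij}(\tau_1)\ge c|P_1||y_{ij}(\tau_1)|>0,$$
which proves the claim. Consequently every $t$ in the window of $(P,\tau)$ lies in both of the old windows. Adding the two lower bounds shows that $(P,\tau)$ is repulsive.

\emph{Reduction of the graph.} Choose a block $B$ of $H$ which has an edge and contains at most one cut vertex of $H$. It is a single edge or a polygon with non-crossing chords. Number its vertices $1,\dots,N$ in order around the polygon, so that only vertex $1$ can have edges outside $B$. For an edge $ij$ of $B$ with $i<j$, let $B[i,j]$ be the subgraph induced by $i,\dots,j$.

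We show by induction on $j-i$ that the impulses on $B[i,j]$ can be reduced to a single impulse on $(i,j)$, leaving all others untouched. This is trivial if $j=i+1$. Otherwise $ij$ bounds an inner face with vertices $i=k_0<k_1<\dots<k_l=j$, where $l\ge2$. The edges of $B[i,j]$ other than $ij$ are partitioned among the graphs $B[k_{r-1},k_r]$, which we reduce by the induction hypothesis. Since chords do not cross, each $k_r$ with $0<r<l$ is now involved in exactly two impulses. Series moves remove these vertices, and one parallel move merges the result with the original impulse of $ij$. This completes the induction.

For the edge $1N$, we obtain a single impulse $(P,\tau)$ in place of all those on $B$. No other impulse involves $N$, so balance gives $P=O(1)$. In particular $(P,\tau)$ is not repulsive, which proves (ii). Deleting it changes the loads by $O(1)$. We then repeat the procedure on the remaining edges, which still carry their original impulses. After finitely many steps all loads are zero, which proves (i).\hfill$\square$

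\begin{theorem}\label{PS}
Let $(V_{ij})$ be $\alpha$-admissible. Suppose that $\alpha\ge1$, or that $\alpha\ge2/3$ and $\G_{\rm sing}$ is outerplanar. Then every sequence satisfying \eqref{seq} has a subsequence converging in $\Oo$. In particular, $J$ satisfies the Palais-Smale condition on $\Oo$.
\end{theorem}
\textit{Proof:} Pass to a limit $q$ as in Lemma \ref{conv}(i). By Fatou's lemma, $J(q)<\infty$. We first show that $q\in\Oo$. For $\alpha\ge1$ this is Lemma \ref{trans}. In the other case, suppose that $q$ has a collision along a singular edge, and use the notation above. The forces on agents of $H$ which do not come from edges of $H$ are uniformly bounded on $I$. By \eqref{seq} and Lemma \ref{imp}, for each $i\in H$,
\begin{equation}\label{bal}
\dd\A(x_i)=\mu_i+R_i+S_i,\qquad\|R_i\|_*=O(1),\qquad\|S_i\|_{H^{-2}}\to0 .
\end{equation}
Thus $\mu_i$ is bounded in $H^{-2}(I)$. Testing it on functions equal to $1$ and to $t$ near $t_0$ shows that the impulses are balanced. By Lemma \ref{graph}(i), \eqref{bal} and Lemma \ref{conv}(ii), all $x_i$ converge strongly in $H^2$ near $t_0$ along a subsequence. By Lemma \ref{imp}, all the impulses are repulsive along this subsequence. This contradicts Lemma \ref{graph}(ii).

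Hence $q\in\Oo$. All forces along $q^n$ are then uniformly bounded on $[0,T]$, and Lemma \ref{conv}(ii), applied in finitely many overlapping charts, gives $q^n\to q$ in $\Omega$.\hfill$\square$

\begin{remark}
If all potentials are regular, then $\Oo=\Omega$ and $\G_{\rm sing}$ has no edges, whatever $\G$ is. In that case Theorem \ref{PS} is \cite[Theorem 4.3]{GC}.
\end{remark}

\subsection{Loss of compactness}
There are two ways to lose compactness. Below $2/3$, two agents can meet with equal velocities. Below $1$, a non-outerplanar group of agents can be woven so that its impulses cancel.

\begin{proposition}\label{fail}
Let $0<\alpha<1$, and suppose that $V_{ij}=\kappa_{ij}d^{-\alpha}$ near the diagonal, with constants $\kappa_{ij}\ge0$. Suppose that $\G_{\rm sing}$ has an induced subgraph $H$ such that either
\begin{enumerate}
\item[(A)] $H$ is a single edge and $\alpha<2/3$, or
\item[(B)] $H$ is a subdivision of $K_4$ or $K_{2,3}$.
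\end{enumerate}
Then, for every sufficiently small $T$, there are boundary conditions for which $J$ does not satisfy the Palais-Smale condition on $\Oo$.
\end{proposition}
\textit{Proof:} We use the time interval $I=[-\delta,\delta]$, with $T=2\delta$, and normal coordinates on a small ball in $Q$. The geodesic $\R e_1$ will be called the \emph{axis}. Put $F(y)=\alpha|y|^{-\alpha-2}y$. Split the Euclidean force $\sum_j\kappa_{ij}F(x_i-x_j)$ into the part $\Phi_i(x)$ due to edges of $H$ and the remaining part $\Xi_i(x)$. Set $p_i=0$ for $i\in H$, and choose distinct non-zero points $p_i$ of the axis for the other agents. As $H$ is induced, $\Xi$ is smooth near $(p_1,\dots,p_s)$.

In Steps 1 and 2 we construct $H^2$ trajectories $z^0,x^0$ on the axis, trajectories $z^h$ for small $h>0$, and a constant $L$. In all of them, the agents outside $H$ rest at $p_i$. As $h\to0$, they will have the following properties for every edge $ij$ of $H$:
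\begin{enumerate}
\item[(a)] $z^h\to z^0$ in $H^2$, $z_i^h-z_j^h$ never vanishes, and $\int_I|z_i^h-z_j^h|^{-\alpha}dt$ is bounded;
\item[(b)] $\Phi(z^h)\to(x^0)^{(4)}$ in $H^{-2}(I)$, the derivative being distributional;
\item[(c)] for $|t|\ge Lh$, each $z_k^h-z_k^0$ is a constant $O(h)$ multiple of $e_1$, and $|z_i^h-z_j^h|\ge\frac12|z_i^0-z_j^0|$;
\item[(d)] $\int_{|t|\le Lh}(|z_i^h|+|z_j^h|)^2|z_i^h-z_j^h|^{-\alpha-1}dt\to0$.
\end{enumerate}

\emph{Step 1: the model in case (A).} Let $H$ be the edge $12$ and $\kappa=\kappa_{12}$. Put
$$\beta=\frac4{2+\alpha}\in\Big(\frac32,2\Big),\qquad B=\beta(\beta-1)(\beta-2)(\beta-3)\in\Big(0,\frac9{16}\Big),$$
and define $A>0$ by $AB=\kappa\alpha(2A)^{-\alpha-1}$. Set $z_1^0=-z_2^0=A|t|^\beta e_1$ and $x^0=z^0$. Then $(z^0)^{(4)}=\Phi(z^0)$ for $t\ne0$.

Choose a smooth even function $Z_1$ on $\R$ which equals $AB|t|^{\beta-4}$ for $|t|\ge1$, vanishes only at $\pm\frac12$, and has integral zero. Choose an even $Z_2\in C_c^\infty(-1,1)$ with integral zero and $Z_2(\frac12)\ne0$. Then $Z=Z_1e_1+Z_2e_2$ never vanishes. Since $F$ is a diffeomorphism of $\R^m\setminus\{0\}$, the equation $\kappa F(2Y)=Z$ defines a smooth, even, nowhere vanishing curve $Y$, equal to $A|t|^\beta e_1$ for $|t|\ge1$. The function $Y^{(4)}-Z$ is even, compactly supported, and has integral zero. Hence it equals $\ddot S$ for some smooth compactly supported $S$.

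Put $z_1^h=-z_2^h=h^\beta Y(t/h)$ and $L=1$. Then
$$\Phi_1(z^h)=(z_1^h)^{(4)}-\frac{d^2}{dt^2}\big(h^{\beta-2}S(t/h)\big),\qquad |z_1^h|\approx(h+|t|)^\beta .$$
Both $\|h^{\beta-2}S(\cdot/h)\|_{L^2}$ and $\|z^h-z^0\|_{H^2}$ are $O(h^{\beta-3/2})$. Since $\alpha\beta<1$ and $z^h=z^0$ for $|t|\ge h$, properties (a)--(d) follow.

\emph{Step 2: the model in case (B).} The graph $H$ consists of paths joining its vertices of degree three. We give each of these vertices a line $t\mapsto v_it+a_i$, and each oriented path a time $\sigma$ and a non-zero flow $\omega$, as follows.

For $K_4$, take $(v_1,\dots,v_4)=(0,1,2,4)$ and $a_i=-v_i^2$. Put $\lambda_i=\prod_{k\ne i}(v_i-v_k)^{-1}$, so that $\sum_i\lambda_iv_i^r=0$ for $r=0,1,2$. The path from $i$ to $j$ gets $\sigma=v_i+v_j$ and $\omega=\lambda_i\lambda_j(v_i-v_j)$. For $K_{2,3}$, both vertices of degree three get the zero line. The three paths from one to the other get $\sigma=1,2,3$ and $\omega=1,-2,1$, respectively.

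In both cases, different paths have different times, and the lines at the two ends of a path agree at its time. Give the interior vertices of each path lines through that same point, with slopes not used before. Then $v_{ij}:=v_i-v_j\ne0$ on every edge, since in the second case each path has an interior vertex. Each edge inherits from its path a time $\sigma_{ij}=\sigma_{ji}$ and a flow $\omega_{ij}=-\omega_{ji}$. By construction,
\begin{equation}\label{stress}
\sum_j\omega_{ij}=\sum_j\omega_{ij}\sigma_{ij}=0\qquad\text{for every }i\in H.
\end{equation}

Orient each edge so that its flow is positive, and give it a parameter $\theta_{ij}>0$. The edges with a given time form a path. We can therefore choose $Y_i\in C_c^\infty(-L,L)$, with $L=12$, depending linearly on $\theta=(\theta_{ij})$, such that $Y_i-Y_j=\theta_{ij}$ within distance $\frac14$ of $\sigma_{ij}$ for every oriented edge. Fix $\gamma$ with $\frac32<\gamma<\frac3{2\alpha}$ and put $b=h^\gamma$, so that
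\begin{equation}\label{scales}
bh^{-3/2}\to0,\qquad b^{-\alpha}h^{3/2}\to0 .
\end{equation}
For $i\in H$ define
$$z_i^h=(v_it+a_ih)e_1+bY_i(t/h)e_2,\qquad z_i^0=v_it\,e_1,\qquad x_i^0=\big(v_it+A_i\operatorname{sgn}(t)|t|^{3-\alpha}\big)e_1,$$
where the constant $A_i$ is determined by $(x_i^0)^{(3)}=-\sum_{j:\,ij\in H}\kappa_{ij}v_{ij}^{-1}|v_{ij}t|^{-\alpha}e_1$.

Let $\theta$ range in a compact subset of the positive orthant. Then $|z_i^h-z_j^h|\approx b+|t-h\sigma_{ij}|$ and $\|z^h-z^0\|_{H^2}=O(h+bh^{-3/2})$. The integral in (d) is $O(h^2b^{-\alpha})$. So (a), (c) and (d) hold, and it remains to choose $\theta$ so that (b) holds.

Fix an oriented edge $ij$, drop its indices, and write $\tau=h\sigma$ and $\kappa F(z_i^h-z_j^h)=f_1e_1+f_2e_2$. In $f_1$, replace $Y_i-Y_j$ by the constant $\theta_{ij}$. This only affects times with $|t-\tau|\ge h/4$, where the error is $O(b^2|t-\tau|^{-\alpha-3})$. Its $L^1$ norm is $O(b^2h^{-\alpha-2})=o(1)$. The modified function is the derivative of
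$$-\kappa v^{-1}\big(v^2(t-\tau)^2+b^2\theta_{ij}^2\big)^{-\alpha/2},$$
which converges in $L^1$ to $-\kappa v^{-1}|vt|^{-\alpha}$. Summing over the edges at each vertex proves the $e_1$-component of (b).

For $f_2$ we have $|f_2|\le Cb(b+|t-\tau|)^{-\alpha-2}$. With $P_{ij}(\theta)=\int_If_2\,dt$, estimate \eqref{star} gives $\|f_2-P_{ij}\delta_\tau\|_*=O(b^{1-\alpha})$. The times with $|t-\tau|\ge h/4$ contribute $O((b/h)^{1+\alpha})$ to $b^\alpha P_{ij}$. A change of variables on the remaining times gives, locally uniformly in $\theta$,
$$b^\alpha P_{ij}(\theta)\to k_{ij}\theta_{ij}^{-\alpha},\qquad k_{ij}=\frac{\kappa\alpha}{|v|}\int_\R(1+u^2)^{-1-\alpha/2}du>0 .$$
Define $\theta^*$ by $k_{ij}(\theta_{ij}^*)^{-\alpha}=\omega_{ij}$, and consider the box $\prod[\theta^*_{ij}/2,2\theta^*_{ij}]$. For small $h$, each continuous function $b^\alpha P_{ij}-\omega_{ij}$ has opposite signs on the two faces where $\theta_{ij}$ is extremal. By the Poincar\'e-Miranda theorem these functions have a common zero in the box, which we take as $\theta$. Up to $o(1)$ in $H^{-2}$, the $e_2$-component of $\Phi_i(z^h)$ is now $b^{-\alpha}\sum_j\omega_{ij}\delta_{h\sigma_{ij}}$. By \eqref{stress}, its value on a test function $\xi$ is
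$$b^{-\alpha}\sum_j\omega_{ij}\big(\xi(h\sigma_{ij})-\xi(0)-h\sigma_{ij}\dot\xi(0)\big)=O(b^{-\alpha}h^{3/2})\|\xi\|_{H^2}.$$
In view of \eqref{scales}, this proves (b).

\emph{Step 3: the limit trajectory.} Set $\beta=1$ in case (B), so that $|z^0_i-z^0_j|\approx|t|^\beta$ on the edges of $H$ in both cases. We look for a trajectory $x=x^0+w$ on the axis, where $w$ is obtained by integrating a function $u$ four times from $0$, and
\begin{equation}\label{fix}
u=\Phi(x^0+w)-\Phi(z^0)+\Xi(x^0+w).
\end{equation}
We work in the closed unit ball of the norm $\|u\|=\max_i\operatorname{ess\,sup}_I|t|^\alpha|u_i(t)|$. Note that $|w_i|\le\|u\|\,|t|^{4-\alpha}/D$, where $D=(1-\alpha)(2-\alpha)(3-\alpha)(4-\alpha)$.

In case (A), the derivative of $\Phi$ along the axis at $x^0+w$ has norm at most $(1+o(1))(1+\alpha)B|t|^{-4}$ as $\delta\to0$, for the maximum norm over the agents. Since $(1+\alpha)B<1$ and $D>3$, the right side of \eqref{fix} is $\frac12$-Lipschitz in $u$ for small $\delta$. Its norm at $u=0$ is $O(\delta^\alpha)$. In case (B), the derivative of $\Phi$ is $O(|t|^{-\alpha-2})$. The Lipschitz constant is then $O(\delta^{2-\alpha})$, and the norm at $u=0$ is $O(\delta^{1-\alpha}+\delta^\alpha)$. In both cases, the contraction principle solves \eqref{fix} for all small $\delta$.

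The difference $\bar w=x-z^0$ is $C^2$, and it is $O(|t|^{4-\alpha})$ in case (A) and $O(|t|^{3-\alpha})$ in case (B). Hence, uniformly in $\delta$,
\begin{equation}\label{wbar}
|\bar w|=o(|t|^\beta)\ \text{ as }t\to0,\qquad|\bar w|\,|t|^{-\beta(\alpha+2)}\le C|t|^{-\alpha}.
\end{equation}
We take the positions and velocities of $x$ at $\pm\delta$ as boundary conditions. The trajectory $x$ has collisions along singular edges at $t=0$ and at no other time.

\emph{Step 4: the Palais-Smale sequence.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Define
$$x^h=z^h+\chi\big(t/(Lh)\big)\,\bar w-\chi(4t/\delta)\,(z^h-z^0).$$
For small $h$ we have $x^h=x$ near $\pm\delta$. The function $(1-\chi(t/(Lh)))\bar w$ has bounded second derivative and shrinking support, so $x^h\to x$ in $H^2$ by (a). If $\delta$ is small, then (a), (c) and \eqref{wbar} show that $x^h\in\Oo$ and that $J(x^h)$ is bounded.

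The difference $\Phi(x^h)-\Phi(z^h)$ vanishes for $|t|\le Lh$, and elsewhere it is bounded by $C|t|^{-\alpha}$, by (c) and \eqref{wbar}. By dominated convergence it tends to $\Phi(x)-\Phi(z^0)$ in $L^1$. With (b) and \eqref{fix}, this gives
\begin{equation}\label{lim}
\Phi(x^h)+\Xi(x^h)\to(x^0)^{(4)}+u=x^{(4)}\quad\text{in }H^{-2}(I).
\end{equation}

It remains to account for the metric. By the Gauss lemma, $g(e_1,\xi)=e_1\cdot\xi$ along the axis. So for $|t|\ge Lh$, when all agents are on the axis, the Riemannian forces equal the Euclidean ones. For $|t|\le Lh$, the expansion \eqref{dist} bounds their difference on an edge $ij$ by $C(|z_i^h|+|z_j^h|)^2|z_i^h-z_j^h|^{-\alpha-1}$. This tends to $0$ in $L^1$, by (d) for the edges of $H$ and by boundedness for the other singular edges. Thus \eqref{lim} also holds for the Riemannian forces.

The velocity and covariant acceleration of $x_i$ are multiples of $e_1$, which is parallel along the axis. The curvature term in the first variation therefore vanishes, and
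$$\dd\A(x_i)\xi=\int_Ig\Big(\frac{D\dot x_i}{dt},\frac{D^2\xi}{dt^2}\Big)dt=\int_I\ddot x_i\cdot\ddot\xi\,dt .$$
By continuity, $\dd\A(x_i^h)\to x_i^{(4)}$ in $H^{-2}$. Subtracting the forces, we get $\dd J(x^h)\to0$ in $H^{-2}$. Since $x^h$ converges in $\Omega$, the coordinate and intrinsic norms are uniformly equivalent along it, so $\|\dd J(x^h)\|\to0$. But the limit $x$ is not in $\Oo$.\hfill$\square$

\subsection{The sharp thresholds}
\begin{theorem}\label{main}
Let $Q$ be a complete connected Riemannian manifold of dimension at least two, let $\G$ be a graph with at least one edge, and let $T,\alpha>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $J$ satisfies the Palais-Smale condition on $\Oo$ for all $\alpha$-admissible potentials on $\G$ and all boundary conditions.
\item[(ii)] Either $\alpha\ge1$, or $\alpha\ge2/3$ and $\G$ is outerplanar.
\end{enumerate}
\end{theorem}
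\textit{Proof:} Subgraphs of outerplanar graphs are outerplanar, so (ii) implies (i) by Theorem \ref{PS}. If (ii) fails, then $\alpha<1$ and $\G$ has a subgraph $H$ as in (A) or (B). Put $V_{ij}=\zeta d^{-\alpha}$ on the edges of $H$ and $V_{ij}=0$ on the others. Then $H$ is induced in $\G_{\rm sing}$, and Proposition \ref{fail} gives a counterexample for some duration $T'$. Rescaling time to $[0,T]$ and multiplying the potentials by $(T'/T)^4$ multiplies $J$ by $(T'/T)^3$. Hence (i) fails.\hfill$\square$

\medskip
In the most common model, no freedom in the choice of potentials is needed.

\begin{corollary}
Let $Q=\R^m$ with $m\ge2$, and let every pair of agents interact through $V_{ij}(x,x')=|x-x'|^{-\alpha}$. Then $J$ satisfies the Palais-Smale condition on $\Oo$ for all boundary conditions if and only if
$$\alpha\ge2/3\quad\text{when }s\in\{2,3\},\qquad\qquad\alpha\ge1\quad\text{when }s\ge4 .$$
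\end{corollary}
\textit{Proof:} The graphs $K_2$ and $K_3$ are outerplanar. Every edge of $K_s$ is an induced subgraph, and so is $K_4$ if $s\ge4$. Apply Theorem \ref{PS} and Proposition \ref{fail}. The constant in the potential produced by rescaling time is removed by a dilation of $\R^m$.\hfill$\square$

\section{Consequences for the Collision Avoidance Task}\label{S5}
Following \cite{GC}, we say that $q$ \emph{avoids collision with tolerance $r$} on an edge $ij$ if $d(q_i(t),q_j(t))\ge r$ for all $t$. We first treat the range of Theorem \ref{PS}, and then show what remains true below the thresholds.

\subsection{Critical points and homotopy classes}
\begin{corollary}\label{safe}
Under the hypotheses of Theorem \ref{PS}, for every $E>0$ there is $r>0$ such that each $q\in\Oo$ with $J(q)\le E$ and $\|\dd J(q)\|\le r$ avoids collision with tolerance $r$ on all singular edges. Moreover, the solutions of \eqref{EL} in $\Oo$ with $J\le E$ form a compact set.
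\end{corollary}
\textit{Proof:} Counterexamples for $r=1/n$ would form a Palais-Smale sequence with no limit point in $\Oo$. The second statement follows directly from Theorem \ref{PS}.\hfill$\square$

\begin{remark}
The guarantee of \cite[Proposition 2]{GC} gives a prescribed tolerance, but only for global minimizers and sufficiently high potentials. The tolerance in Corollary \ref{safe} is not explicit. It holds for saddle points and approximate solutions as well, and for singular potentials with arbitrarily small coefficients.
\end{remark}

For $\alpha<1$, a minimizing sequence in a homotopy class could approach a collision at bounded cost. The functionals $J_\epsilon$ allow us to find a minimizer nonetheless.

\begin{proposition}
Under the hypotheses of Theorem \ref{PS}, $J$ attains its infimum on every connected component of $\Oo$. In particular, if $Q=\R^2$ and there is a singular edge, then \eqref{EL} has infinitely many collision-free solutions with the given boundary conditions, all of them local minimizers.
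\end{proposition}
\textit{Proof:} Fix a component $\mathcal C$ and $0<\epsilon\le1$. By Lemma \ref{conv}(i) and Fatou's lemma, a minimizing sequence $q^n$ for $J_\epsilon$ on $\mathcal C$ has a subsequence with a $C^1$ limit $q^\epsilon$ satisfying $J_\epsilon(q^\epsilon)\le\inf_{\mathcal C}J_\epsilon$. The term $\epsilon/d$ is not integrable through a collision, so $q^\epsilon\in\Oo$. For large $n$, pointwise interpolation along short geodesics joins $q^\epsilon$ to $q^n$ within $\Oo$. Hence $q^\epsilon\in\mathcal C$ and $\dd J_\epsilon(q^\epsilon)=0$.

For any $\tilde q\in\mathcal C$ we have $J(q^\epsilon)\le J_\epsilon(q^\epsilon)\le J_\epsilon(\tilde q)\le J_1(\tilde q)$. By Theorem \ref{PS}, $q^\epsilon$ converges in $\Oo$ along some sequence $\epsilon\to0$. The limit $q$ lies in $\mathcal C$ and satisfies $J(q)\le J(\tilde q)$ for all $\tilde q\in\mathcal C$. Finally, if $Q=\R^2$, the total angle swept by $q_i-q_j$ on a singular edge is locally constant on $\Oo$ and takes infinitely many values.\hfill$\square$

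\subsection{Minimizers below the thresholds}
\begin{proposition}
Let $\G$ be any graph, and suppose that each potential is regular or singular with profile $\kappa_{ij}r^{-\alpha_{ij}}$, for some $\kappa_{ij},\alpha_{ij}>0$. Then $J$ attains its infimum on $\Omega$, and every local minimizer in $\Omega$ of finite cost belongs to $\Oo$.
\end{proposition}
\textit{Proof:} Existence follows from Lemma \ref{conv}(i) and Fatou's lemma. For $a,\nu\in(0,1)$ and a unit vector $e\in\R^m$, define the continuous function
$$N_a(\rho)=\int_{|z|>\rho}\big(1-|e-z|^{-a}\big)\,|z|^{-m-\nu}dz,\qquad\rho\ge0 .$$
The number $N_a(0)$ is a positive multiple of the fractional Laplacian $(-\Delta)^{\nu/2}|x|^{-a}$ at $e$. The formula for the Fourier transform of Riesz kernels \cite[Ch.~V, \S1]{Ste} gives, since $a+\nu<m$,
$$(-\Delta)^{\nu/2}|x|^{-a}=2^\nu\,\frac{\Gamma(\frac{a+\nu}2)\,\Gamma(\frac{m-a}2)}{\Gamma(\frac a2)\,\Gamma(\frac{m-a-\nu}2)}\,|x|^{-a-\nu}.$$
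So $N_a(0)>0$. We claim that $N_a\ge0$ everywhere. Let $M(r)$ be the mean of $|e-z|^{-a}$ over the sphere $|z|=r$. If $m\ge3$, then $|x|^{-a}$ is superharmonic and $M\le1$. If $m=2$, it is subharmonic away from $0$, so $M$ increases on $(0,1)$, and $M(r)=r^{-a}M(1/r)$ decreases on $(1,\infty)$. Then $1-M$ changes sign once, so $N_a$ first increases and then decreases to $0$. This proves the claim.

Now suppose that $q$ is a local minimizer of finite cost, and that the set $S$ of neighbors $j$ of agent $1$ in $\G_{\rm sing}$ with $q_j(t_0)=q_1(t_0)$ is non-empty. Write $a_j=\alpha_{1j}$. As in Lemma \ref{trans}, $a_j<1$ for $j\in S$. Choose $\nu\in(0,1)$ with $a_j+\nu\ge1$ for all $j\in S$.

On a short interval $I$ around $t_0$, use normal coordinates centered at $q_1(t)$, defined by a smooth local orthonormal frame of $Q$. Let $y_j(t)$ be the coordinate of $q_j(t)$, so that $|y_j|^{-a_j}$ is integrable on $I$. Let $\chi:I\to[0,1]$ be a smooth cutoff, equal to $1$ near $t_0$ and to $0$ near the endpoints. For small $z\in\R^m$, define $q^z$ by moving agent $1$ to the point with coordinate $\chi(t)z$. The map $z\mapsto q^z\in\Omega$ is smooth, so all terms of $J$ other than the singular terms of the edges $1j$, $j\in S$, change by $O(|z|)$. By \eqref{dist}, there is $r_0>0$ such that for $|z|<r_0$,
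$$0\le J(q^z)-J(q)\le C|z|+\sum_{j\in S}\kappa_{1j}\int_I\Big[(1+C|\chi z|^2)\,|y_j-\chi z|^{-a_j}-|y_j|^{-a_j}\Big]dt .$$

Integrate this against $|z|^{-m-\nu}dz$ over $\eta<|z|<r_0$. The term $C|z|$ contributes a bounded amount because $\nu<1$. Each bracket is bounded below by an integrable function of $t$, so the order of integration may be exchanged. The bracket vanishes where $\chi=0$. Elsewhere, the substitution $z'=\chi z$ bounds its integral in $z$ by
$$C\int_{|z'|<r_0}|z'|^{2-m-\nu}|y_j-z'|^{-a_j}dz'+Cr_0^{-\nu}|y_j|^{-a_j}-\chi^\nu|y_j|^{-a_j-\nu}N_{a_j}\big(\chi\eta/|y_j|\big).$$
The first term is bounded uniformly in $y_j$, since $a_j+\nu<2$, and the second is integrable on $I$. Therefore
$$\sum_{j\in S}\kappa_{1j}\int_I\chi^\nu|y_j|^{-a_j-\nu}N_{a_j}\big(\chi\eta/|y_j|\big)dt\le C,$$
with $C$ independent of $\eta$. Letting $\eta\to0$, Fatou's lemma shows that $|y_j|^{-a_j-\nu}$ is integrable near $t_0$. This is impossible, because $|y_j(t)|\le C|t-t_0|$ and $a_j+\nu\ge1$.\hfill$\square$

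\end{document}
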